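# Sequential quadratically-constrained quadratic programming with degenerate constraints: a parity obstruction for variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov extended the sequential quadratically-constrained quadratic-programming method from optimization to variational problems, assuming linear independence of the active gradients. We keep their second-order condition, with the positive sign, and show that the unmodified method tolerates different degeneracies in the two settings. Suppose that the active gradients obey exactly one linear relation, with positive coefficients at all active inequalities, and that the same combination of constraint Hessians is nonsingular on the null space of the active Jacobian. The method converges locally with order at least 3/2 for all optimization problems with these constraint derivatives if and only if this form has a negative eigenvalue. It does so for all variational problems if and only if the number of negative eigenvalues is odd. (If only equalities are active, both signs of the relation must be tested.) Examples show that the order 3/2 is exact. For equality constraints whose corank does not exceed the dimension of the null space, we determine, through Radon–Hurwitz numbers, when unsolvability of the subproblems is forced on an open set of second-order data.

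**Keywords** Quadratically constrained quadratic programming · Variational problem · 2-regularity · Critical multiplier · Topological degree · Radon–Hurwitz number

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be such that $F'$ and $g''$ are locally Lipschitz continuous. We study the variational problem

$$\text{find } x\in D \text{ such that } \langle F(x),v\rangle\ge0\quad\forall v\in T(x;D),\tag{1}$$

where $D=\{x\mid g(x)\in C\}$, $C=\{0\}^l\times\mathbb R_-^{m-l}$, and $T$ denotes the tangent cone. We speak of an *optimization problem* when $F=f'$.

For $u\in\mathbb R^n$, let $F^u$ and $g^u$ be the Taylor polynomials at $u$ of $F$ and $g$, of degrees one and two respectively. Put $D^u=\{x\mid g^u(x)\in C\}$. The method of Fernández and Solodov [8] obtains $x^{k+1}$ by solving, with $u=x^k$, the subproblem

$$\text{find } x\in D^u \text{ such that } \langle F^u(x),v\rangle\ge0\quad\forall v\in T(x;D^u).\tag{2}$$

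For optimization this is sequential quadratically-constrained quadratic programming (SQCQP). Only inequalities appear in [8], but writing an equality as two inequalities changes neither $D$ nor $D^u$.

Both (1) and (2) make sense without a constraint qualification, but the local theory relies on one. In [8], primal-dual quadratic convergence is proved under linear independence of the active gradients, strict complementarity and a second-order condition. Izmailov and Solodov [12] obtain it for optimization under uniqueness of the multiplier and second-order sufficiency. Fukushima, Luo and Tseng [10] treat convex programs under the Slater condition. Anitescu [3] proves primal superlinear convergence of a trust-region version under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth.

When MFCQ fails, the usual remedies change the subproblem, by elastic variables [4] or by dual stabilization [9]. Unmodified Newton-type methods tend to be attracted to critical multipliers and then converge only linearly [13, Chap. 7].

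We ask how far iteration (2) itself can go beyond MFCQ, assuming second-order sufficiency throughout. Section 2 sets the benchmark. For optimization with 2-regular constraints, at a nonisolated feasible point, the order is at least 3/2. It can be exactly 3/2, even though the multipliers approach critical ones.

Our main results show that the variational extension has an additional, topological limit. Section 3 proves the parity criterion stated in the abstract. In particular, with one inequality in three variables, an arbitrarily small asymmetry of $F'$ can make (2) unsolvable at every nearby starting point other than the solution. Section 4 treats equality constraints of higher corank.

Several earlier ideas are involved. The notion of 2-regularity comes from the theory of abnormal extrema [6], and the estimates of Sect. 2 are close in spirit to the sensitivity theory of Arutyunov and Izmailov [5]. It is known that noncritical multipliers of degenerate problems can be expected to survive only special perturbations [11]. The contrast between odd multiplicity for general operators and arbitrary multiplicity for gradients is classical in bifurcation theory [14], and our degree count follows that pattern. We know of no earlier convergence criteria of this kind for (2).

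We write $S^\circ$ for the polar of a cone $S$. For a closed convex set $M$, the projector is $\Pi_M$ and the normal cone is $\mathcal N_M$. For a matrix $H$ and a subspace $K$, we put $H_K=\Pi_KH|_K$. Positive definiteness does not presuppose symmetry. The *index* of a symmetric operator is its number of negative eigenvalues. The letter $J$ denotes a skew-symmetric orthogonal matrix of even size. For the properties of the Brouwer degree, see [7, Sect. 2.1].

Let $2^v$ be the largest power of two dividing $p$, and write $v=4a+b$ with $0\le b\le3$. The Radon–Hurwitz number is $\rho(p)=8a+2^b$. Section 4 uses the following facts.

**Theorem 1** (Hurwitz and Radon; Adams [1]; Adams, Lax and Phillips [2]) *The largest dimension of a real linear space of $p\times p$ matrices whose nonzero members are all nonsingular is $\rho(p)$ for real matrices, $\rho(p/2)+1$ for real symmetric matrices with $p$ even, and $2v+1$ for complex Hermitian matrices. There is a linear map $W$ from $\mathbb R^{\rho(p)}$ to the real $p\times p$ matrices with $W(z)^\top W(z)=\|z\|^2I$.*

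## 2 Primal convergence of order 3/2

We place the solution of interest at the origin. Inactive constraints play no role locally, so we assume $g(0)=0$. Define

$$A=g'(0),\qquad q(x)=\tfrac12g''(0)[x,x],\qquad G(\lambda)=\sum_i\lambda_ig_i''(0).$$

Thus $\langle G(\lambda)x,x\rangle=2\langle\lambda,q(x)\rangle$. The linearized cone, the critical cone and the cone of abnormal multipliers are

$$L=\{d\mid Ad\in C\},\qquad K=\{d\in L\mid\langle F(0),d\rangle=0\},\qquad N=C^\circ\cap\ker A^\top.$$

MFCQ means that $N=\{0\}$. The second-order sufficient condition (SOSC) requires a multiplier $\bar\mu\in C^\circ$ with $F(0)+A^\top\bar\mu=0$ such that

$$\langle Bd,d\rangle>0\quad\forall d\in K\setminus\{0\},\qquad\text{where } B=F'(0)+G(\bar\mu).\tag{3}$$

We call the problem *2-regular* if the following holds for both $S=K$ and $S=L$:

$$d\in S\setminus\{0\},\ \ q(d)\in N^\circ,\ \ \lambda\in N\setminus\{0\}\quad\Longrightarrow\quad\exists v\in S:\ \langle G(\lambda)d,v\rangle<0.\tag{4}$$

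Under MFCQ this is vacuous. For equality constraints it is 2-regularity in the sense of [6].

Every solution $x$ of (2) is a *Fritz John point*: it is feasible, and some unit vector $(\alpha,\lambda)\in\mathbb R_+\times C^\circ$ satisfies

$$\alpha F^u(x)+(g^u)'(x)^\top\lambda=0,\qquad\langle\lambda,g^u(x)\rangle=0.\tag{5}$$

Indeed, one can take $\alpha>0$ if MFCQ holds at $x$, and $\alpha=0$ otherwise. Conversely, if a feasible $x$ satisfies (5) with $\alpha>0$, then $(x,\lambda/\alpha)$ is a Karush–Kuhn–Tucker (KKT) pair and $x$ solves (2).

Write $e=\|u\|$. For small $u$, all $x$ and bounded $(\alpha,\lambda)$, Taylor's theorem gives

$$g^u(x)=g^u(0)+Ax+q(x)+O(e^2\|x\|+e\|x\|^2),\qquad g^u(0)=O(e^3),\tag{6}$$

$$\alpha F^u(x)+(g^u)'(x)^\top\lambda=\alpha(F(0)+F'(0)x)+A^\top\lambda+G(\lambda)x+O(e^2+e\|x\|).\tag{7}$$

We say that the method *converges with order 3/2* if there are a closed ball $U$ centered at $0$ and a constant $c$ with the following property. For all small $u$, subproblem (2) has a solution in $U$, and every solution $x\in U$ satisfies $\|x\|\le c\|u\|^{3/2}$. This covers the rule of [8], because a solution closest to a small $u$ then lies in $U$.

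We say that the method *breaks down* if there is a ball $U$ centered at $0$ that contains no solution of (2) for any small $u\ne0$.

**Lemma 1** *Assume SOSC and 2-regularity. There are no sequences $0\ne x^j\to0$, $y^j\in C$ and unit vectors $(\alpha_j,\lambda^j)\in\mathbb R_+\times C^\circ$ such that $\langle\lambda^j,y^j\rangle=0$ and*

$$y^j=Ax^j+q(x^j)+o(\|x^j\|^2),\tag{8}$$

$$\alpha_j(F(0)+F'(0)x^j)+A^\top\lambda^j+G(\lambda^j)x^j=o(\|x^j\|).\tag{9}$$

*Consequently, there are a ball $U$ and a constant $c$ such that $\|x\|\le c\|u\|^{3/2}$ whenever $u\in U$ and $x\in U$ is a Fritz John point of (2).*

*Proof* Suppose such sequences exist, and put $t_j=\|x^j\|$. Passing to a subsequence, let $(x^j/t_j,\alpha_j,\lambda^j)\to(d,\alpha,\lambda)$. Then $d\in L$ and $\alpha F(0)+A^\top\lambda=0$.

If $\lambda_i\ne0$, complementarity gives $y_i^j=0$ for large $j$. Hence $\langle\lambda,y^j\rangle=0$, and (8) yields

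$$\alpha\langle F(0),x^j\rangle/t_j^2\to\langle\lambda,q(d)\rangle.\tag{10}$$

Multiplying (9) by $x^j$ and using (8) with $\langle\lambda^j,y^j\rangle=0$, we also get

$$\alpha_j\langle F(0),x^j\rangle/t_j^2\to-\alpha\langle F'(0)d,d\rangle-\langle\lambda,q(d)\rangle.\tag{11}$$

Suppose $\alpha>0$. By (10) and (11), $\langle F(0),x^j\rangle/t_j^2\to-\frac12\langle F'(0)d,d\rangle$. In particular, $d\in K$. Dividing $\langle\bar\mu,y^j\rangle\le0$ by $t_j^2$ gives

$$\tfrac12\langle F'(0)d,d\rangle+\langle\bar\mu,q(d)\rangle\le0,$$

contrary to (3).

Suppose $\alpha=0$. Then $\lambda\in N\setminus\{0\}$. Since $\langle\nu,y^j\rangle\le0$ for every $\nu\in N$, we have $q(d)\in N^\circ$. By (10) and (11), $\alpha_j\langle F(0),x^j\rangle=o(t_j^2)$. If $d\in K$, take $S=K$. Otherwise $\alpha_j=o(t_j)$, and we take $S=L$.

In both cases, every $v\in S$ satisfies $\alpha_j\langle F(0),v\rangle=o(t_j)$ and $\langle\lambda^j,Av\rangle\le0$. Multiplying (9) by $v/t_j$ gives $\langle G(\lambda)d,v\rangle\ge0$, contrary to (4).

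If the last assertion failed, there would be $u^j\to0$ and corresponding Fritz John points $x^j\to0$ with $\|x^j\|>j\|u^j\|^{3/2}$. By (6) and (7), they would satisfy (8) and (9) with $y^j=g^{u^j}(x^j)$. □

Under SOSC and 2-regularity, convergence therefore reduces to solvability of the subproblems near the origin.

**Theorem 2** *Let $F=f'$, and assume SOSC and 2-regularity. Suppose that $N=\{0\}$, or that $q(d)\in N^\circ$ for some $d\in L\setminus\{0\}$. Then the method converges with order 3/2.*

Such a $d$ exists whenever $0$ is not isolated in $D$: take any nonzero tangent direction.

*Proof* We first show that $\operatorname{dist}(0,D^u)\to0$ as $u\to0$. Suppose instead that this distance stays bounded away from zero along some $u^j\to0$.

If $N=\{0\}$, put $d=w=0$. Otherwise take $d$ as in the statement. By Farkas' lemma $N^\circ=\operatorname{Im}A+C$, so there is $w$ with $Aw+q(d)\in C$. Choose positive numbers $t_j\to0$ with $t_j\ge\|u^j\|$, and set

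$$z^j=t_jd+t_j^2w,\qquad\varphi_j(x)=\operatorname{dist}(g^{u^j}(x),C).$$

By (6), $\varphi_j(z^j)=O(t_j^3)$. Let $x^j$ minimize $\varphi_j(x)+t_j^{3/2}\|x-z^j\|$ over $\mathbb R^n$. Then $\varphi_j(x^j)=O(t_j^3)$ and $x^j=z^j+O(t_j^{3/2})$. Since $x^j\to0$, we have $\varphi_j(x^j)>0$ for large $j$. Put

$$y^j=\Pi_C(g^{u^j}(x^j)),\qquad\lambda^j=(g^{u^j}(x^j)-y^j)/\varphi_j(x^j).$$

Then $\lambda^j$ is a unit vector of $C^\circ$ orthogonal to $y^j$. By minimality,

$$\|(g^{u^j})'(x^j)^\top\lambda^j\|=\|\varphi_j'(x^j)\|\le t_j^{3/2}.$$

Any accumulation point of $\lambda^j$ is a unit vector in $N$, which settles the case $N=\{0\}$. In the other case $\|x^j\|/t_j\to\|d\|>0$. Then (8) and (9) hold with $\alpha_j=0$, contradicting Lemma 1.

Let $f^u$ be the quadratic Taylor polynomial of $f$ at $u$. By SOSC, the origin is a strict local minimizer of $f^0$ on $D^0$. Shrink the ball $U$ of Lemma 1 so that it is the unique minimizer on $D^0\cap U$. For small $u$, minimizers of $f^u$ on $D^u\cap U$ exist, and they tend to $0$ because $\operatorname{dist}(0,D^u)\to0$. They are thus interior to $U$ and solve (2). Lemma 1 supplies the estimate. □

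**Example 1** One cannot omit 2-regularity. Consider

$$\min\ x_1+\tfrac12x_2^2\quad\text{s.t.}\quad -x_1\le0,\qquad\tfrac12x_2^3-x_1x_2\le0.$$

SOSC and strict complementarity hold with $\bar\mu=(1,1)$. For $u_2>0$, the set $D^u$ is the convex set given by $x_2>0$ and $2x_1\ge3u_2x_2-3u_2^2+u_2^3/x_2$. The unique solution of (2) satisfies $2x_2+3u_2-u_2^3/x_2^2=0$, that is, $x_2=u_2/2$. Convergence is only linear.

We next show that the exponent 3/2 is exact. In the rest of this section $l=m$, so $L=K=\ker A$ and $N=\ker A^\top$. A multiplier $\mu\in\bar\mu+N$ is *critical* if $(F'(0)+G(\mu))_K$ is singular. Write $G_K(\nu)=G(\nu)_K$, and define

$$Z=\{d\in K\mid(\alpha B_K+G_K(\nu))d=0\text{ for some nonzero }(\alpha,\nu)\in\mathbb R\times N\},$$

$$\Gamma_\delta=\{u\ne0\mid\|\Pi_Ng^u(0)\|\ge\delta\|u\|^3\},\qquad\delta>0.$$

The set $Z$ is a closed cone. If $g$ is of class $C^3$, then

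$$\Pi_Ng^u(0)=\omega(u)+o(\|u\|^3),\qquad\omega(u)=\tfrac16\Pi_Ng'''(0)[u,u,u].\tag{12}$$

A nonzero polynomial vanishes only on a null set. Hence, if $\omega\not\equiv0$, the proportion of the ball of radius $\varepsilon$ occupied by $\Gamma_\delta$ tends to one as first $\varepsilon\to0$ and then $\delta\to0$.

**Lemma 2** *Let $l=m$, let $\bar\mu$ be a multiplier, and fix $\delta>0$. There is $c_\delta>0$ such that $\|x\|\ge c_\delta\|u\|^{3/2}$ for all small $u\in\Gamma_\delta$ and all $x\in D^u$.*

*Suppose further that $\Gamma_\delta\ni u^j\to0$ and that $x^j\to0$ are corresponding Fritz John points. Then each accumulation point $(d,\alpha,\lambda)$ of $(x^j/\|x^j\|,\alpha_j,\lambda^j)$ satisfies*

$$d\in K,\qquad\lambda-\alpha\bar\mu\in\ker A^\top,\qquad(\alpha B_K+G_K(\lambda-\alpha\bar\mu))d=0.\tag{13}$$

*In particular, $d\in Z$.*

*Proof* Projecting $g^u(x)=0$ onto $N$ and using (6), we get $\delta e^3\le O(\|x\|^2+e^2\|x\|)$. This gives the first assertion.

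It follows from (6) that $Ax^j=O(\|x^j\|^2)$, so $d\in K$. Also, the remainder in (7) is $o(\|x^j\|)$. The limit of (5) gives $A^\top(\lambda-\alpha\bar\mu)=0$. Finally, apply $\Pi_K$ to the first equation in (5). This removes the terms $\alpha_jF(0)$ and $A^\top\lambda^j$ of (7). Division by $\|x^j\|$ gives the last relation in (13). □

**Theorem 3** *Let $l=m$, let $g$ be of class $C^3$, and assume SOSC. Suppose that the method converges with order 3/2 and that $\omega$ has no zero in $Z\setminus\{0\}$. For every small $\delta>0$ and every $x^0\in\Gamma_\delta$ close enough to $0$, each sequence of iterates in $U$ satisfies*

$$c_\delta\|x^k\|^{3/2}\le\|x^{k+1}\|\le c\|x^k\|^{3/2}\qquad\forall k\ge0.$$

*Every accumulation point of associated KKT multipliers is critical.*

*Proof* Take $\delta$ below the minimum of $\|\omega\|$ over the unit vectors of $Z$. By Lemma 2, as $u\to0$ in $\Gamma_\delta$, the solutions of (2) in $U$ are nonzero and their directions approach $Z$. By (12), they belong to $\Gamma_\delta$ when $u$ is small. Hence all iterates stay in $\Gamma_\delta$, and Lemma 2 gives the lower bound. The last assertion is (13) with $(\alpha,\lambda)$ proportional to $(1,\mu)$. □

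For instance, Theorems 2 and 3 apply to minimizing $x_1^2+x_2^2$ subject to $x_1^2-x_2^2+x_1^3+x_2^3=0$. Here $Z$ is the union of the coordinate axes, and the critical multipliers are $\pm1$.

## 3 Variational problems of corank one

We return to arbitrary $l$ and fix $A$ and $q$ such that

$$\ker A^\top=\mathbb R\nu,\quad\|\nu\|=1,\quad\nu_i>0\ \ \forall i>l,\quad G(\nu)_{\ker A}\text{ is nonsingular}.\tag{14}$$

The simplest instance is a single constraint with zero gradient and nonsingular Hessian.

Under (14), $N=\mathbb R_+\nu$ if $l<m$, and $N=\mathbb R\nu$ if $l=m$. Let $E$ be the set of unit vectors of $N$, so $E=\{\nu\}$ or $E=\{\pm\nu\}$. Since $\langle\nu,Ad\rangle=0$ for all $d$, we have $L=K=\ker A$ whenever a multiplier exists. Condition (4) holds with $v=-G_K(\lambda)d$.

Let $\mathcal P$ be the class of all problems that have these $A$ and $q$ and satisfy SOSC. Adding a small positive multiple of $\nu$ to $\bar\mu$, we may assume $\bar\mu\in\operatorname{int}C^\circ$. Members of $\mathcal P$ thus satisfy every hypothesis of [8, Theorem 2] except linear independence.

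**Theorem 4** *Assume (14).*

*(a) The method converges with order 3/2 for every optimization problem in $\mathcal P$ if and only if $G_K(\lambda)$ has positive index for every $\lambda\in E$.*

*(b) It converges with order 3/2 for every problem in $\mathcal P$ if and only if $G_K(\lambda)$ has odd index for every $\lambda\in E$.*

*If either condition fails, the method breaks down on a problem of the corresponding class in which $F$ is linear and strongly monotone and $g$ is a polynomial of degree four.*

*Proof* We begin with the counterexamples. Changing the sign of $\nu$ if necessary when $l=m$, suppose that $G_K(\nu)$ has even index $2\kappa\ge0$. Choose a basis of $K$ in which the bilinear form of $G(\nu)$ has matrix $\operatorname{diag}(-I_{2\kappa},I)$. Take a positive definite $n\times n$ matrix $B$ whose bilinear form on $K$ has matrix $\operatorname{diag}(I_{2\kappa}+J,I)$ in this basis. If $\kappa=0$, take $B$ symmetric.

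Let $\bar\mu$ be a positive multiple of $\nu$, so small that $B-G(\bar\mu)$ is positive definite. Define

$$F(x)=(B-G(\bar\mu))x,\qquad g(x)=Ax+q(x)+\|x\|^4\nu.$$

This problem belongs to $\mathcal P$, and it is an optimization problem if $\kappa=0$. We have $F^u=F$ and

$$g^u(x)=Ax+q(x)+\big(3e^4+O(e^3\|x\|+e^2\|x\|^2)\big)\nu.\tag{15}$$

The remainder in (7) is now $O(e^3+e^2\|x\|)$.

If the method did not break down, there would be $0\ne u^j\to0$ with corresponding Fritz John points $x^j\to0$. Multiplying (15) by $\nu\in C^\circ$ gives

$$\langle\nu,q(x^j)\rangle+3e_j^4\le O(e_j^3\|x^j\|+e_j^2\|x^j\|^2),\qquad e_j=\|u^j\|.$$

This forces $e_j^2=O(\|x^j\|)$. Hence any accumulation point $d$ of $x^j/\|x^j\|$ satisfies $\langle\nu,q(d)\rangle\le0$, and (15) gives $d\in L=K$.

The remainder in (7) is $o(\|x^j\|)$, so projecting (5) onto $K$ yields (13), as in Lemma 2. Thus

$$(\alpha B_K+\beta G_K(\nu))d=0\quad\text{for some }(\alpha,\beta)\ne0.$$

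The first block of this system is $(\alpha-\beta)I+\alpha J$, which is nonsingular. The first $2\kappa$ coordinates of $d$ therefore vanish. This gives $\langle\nu,q(d)\rangle>0$, a contradiction. Necessity in (a) and (b), and the last assertion, are proved.

For sufficiency in (a), apply Theorem 2. If $l<m$, let $d$ be an eigenvector of $G_K(\nu)$ with negative eigenvalue. If $l=m$, the form is indefinite, and we take $d\in K\setminus\{0\}$ with $\langle G(\nu)d,d\rangle=0$.

It remains to prove sufficiency in (b). By Lemma 1, it is enough to find KKT pairs of (2) whose primal parts tend to $0$ with $u$. We truncate the multiplier set and show that the artificial solutions created by the truncation cannot account for the total degree.

By hypothesis, $\det G_K(\lambda)<0$ for $\lambda\in E$. Choose $R>0$ so large that

$$\det(B_K+RG_K(\lambda))<0\quad\forall\lambda\in E,\tag{16}$$

and, if $l<m$, that $\bar\mu-R\nu\notin C^\circ$. Write $\eta=\mu-\bar\mu$ and put

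$$M=\{\mu\in C^\circ\mid|\langle\nu,\eta\rangle|\le R\},\qquad X=\{(0,\mu)\mid\mu\in M,\ A^\top\eta=0\}.$$

The set $X$ is compact, and the polyhedron $M$ contains a ball of some radius $\gamma>0$ around $\bar\mu$. Define

$$\Psi^u(x,\mu)=F^u(x)+(g^u)'(x)^\top\mu,\qquad\Phi^u(x,\mu)=\big(\Psi^u(x,\mu),\ \mu-\Pi_M(\mu+g^u(x))\big).$$

The second component of $\Phi^u$ vanishes exactly when $\mu\in M$ and $g^u(x)\in\mathcal N_M(\mu)$.

*Step 1: an isolating neighborhood.* For $s\in[0,1]$, let $B_s=sB+(1-s)I$ and

$$\Phi_s(x,\mu)=\big(B_sx+A^\top\eta+sG(\eta)x,\ \mu-\Pi_M(\mu+Ax+sq(x))\big).$$

Then $\Phi_1=\Phi^0$, and the zeros of $\Phi_s$ with $x=0$ form the set $X$. We claim that some bounded open set $\Omega\supset X$ has no other zero of any $\Phi_s$ in its closure.

Otherwise there are zeros $(x^j,\mu^j)\to(0,\mu^*)\in X$ of maps $\Phi_{s_j}$, with $x^j\ne0$, $s_j\to s$ and $x^j/\|x^j\|\to d$. Since $M$ is polyhedral, for large $j$ we have

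$$y^j:=Ax^j+s_jq(x^j)\in\mathcal N_M(\mu^j)\subset\mathcal N_M(\mu^*).$$

As $A^\top\eta^*=0$, it follows that

$$\gamma\|y^j\|\le\langle\eta^*,y^j\rangle=s_j\langle\eta^*,q(x^j)\rangle.$$

Hence $Ax^j=O(\|x^j\|^2)$, and $d\in K$. Multiply the first component of $\Phi_{s_j}$ by $x^j$ and use $\langle\eta^j,y^j\rangle\ge0$ to obtain

$$\langle B_{s_j}x^j,x^j\rangle=\langle\eta^j,Ax^j\rangle-2\langle\eta^j,y^j\rangle\le\langle\mu^j-\mu^*,Ax^j\rangle=o(\|x^j\|^2).$$

Thus $\langle B_sd,d\rangle\le0$, contrary to (3).

*Step 2: the degree is one.* In the second component of $\Phi_0$, replace $Ax$ by $Ax-s\eta$, with $s\in[0,1]$. At a zero of the resulting map, $x=-A^\top\eta$ and

$$0\le\langle Ax-s\eta,\eta\rangle=-\|A^\top\eta\|^2-s\|\eta\|^2.$$

For $s>0$, the only zero is therefore $(0,\bar\mu)$. For $s=1$, the map equals $(x+A^\top\eta,\ \eta-Ax)$ near this zero. Its matrix is the identity plus a skew-symmetric matrix, so its determinant is positive. Homotopy invariance gives $\deg(\Phi^0,\Omega)=1$.

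As $u\to0$, $\Phi^u\to\Phi^0$ uniformly on $\overline\Omega$. Hence $\deg(\Phi^u,\Omega)=1$ for small $u$, and the zeros of $\Phi^u$ in $\Omega$ approach $X$.

*Step 3: artificial zeros have local degree $-1$.* Suppose that $u$ is small and that no zero of $\Phi^u$ in $\Omega$ is a KKT pair of (2). A zero with $|\langle\nu,\eta\rangle|<R$ would be such a pair. So every zero lies near one of the points

$$z_\lambda=(0,\bar\mu+R\lambda),\qquad\lambda\in E.$$

Since $\bar\mu+R\lambda\in\operatorname{int}C^\circ$, the set $M$ coincides near this point with the half-space $\langle\lambda,\eta\rangle\le R$. At the zero we thus have $g^u(x)=\tau\lambda$ with $\tau\ge0$. In fact $\tau>0$, since $\tau=0$ would give a KKT pair. Consequently, near the zero, $\Phi^u$ coincides with the smooth map

$$\Theta^u_\lambda(x,\mu)=\big(\Psi^u(x,\mu),\ -(I-\lambda\lambda^\top)g^u(x)+(\langle\lambda,\eta\rangle-R)\lambda\big).$$

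Take orthonormal bases adapted to $\mathbb R^n=K\oplus K^\perp$ and $\mathbb R^m=\operatorname{Im}A\oplus\mathbb R\lambda$. Let $\hat A$ be the matrix of the isomorphism $A:K^\perp\to\operatorname{Im}A$. Block elimination and (16) give

$$\det(\Theta^0_\lambda)'(z_\lambda)=\det\begin{pmatrix}B+RG(\lambda)&A^\top\\-A&\lambda\lambda^\top\end{pmatrix}=(\det\hat A)^2\det(B_K+RG_K(\lambda))<0.$$

Now $\Theta^u_\lambda\to\Theta^0_\lambda$ in $C^1$ on bounded sets. So on a fixed ball around $z_\lambda$, the map $\Theta^u_\lambda$ is injective with negative Jacobian determinant for all small $u$.

It follows that $\Phi^u$ has at most two zeros in $\Omega$, each of local degree $-1$. This contradicts Step 2. Some zero is therefore a KKT pair, and its primal part tends to $0$ as $u\to0$. □

**Example 2** Take one inequality in $\mathbb R^3$, with

$$F(x)=(x_1-\theta x_2,\ \theta x_1+x_2,\ x_3),\qquad g(x)=x_3^2-x_1^2-x_2^2+\|x\|^4.$$

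SOSC and strict complementarity hold with $\bar\mu=1/4$, and the index is two. For $\theta=0$, the method converges with order 3/2.

For any $\theta\ne0$, the first part of the proof applies, with first block $(\alpha-2\lambda)I+\alpha\theta J$. Since $A=0$, that argument does not need $x^j\to0$. Thus for every small $u\ne0$, *subproblem (2) has no solution anywhere in $\mathbb R^3$*.

Yet $D^u$ is nonempty, and the constraint gradient is nonzero at all its points. Indeed, $g^u$ has a nonsingular indefinite Hessian, and its value at its only critical point is $3e^4+O(e^6)>0$. The set $D^u$ has the homotopy type of a circle, and $F$ circulates around it.

If the quadratic part of $g$ is replaced by its negative, the index becomes one. The method then converges with order 3/2 for every $F$ satisfying SOSC.

## 4 Variational problems of higher corank

Let $l=m$. Fix $A$, and put $p=\dim K$ and $r=\dim N$, where $K=\ker A$ and $N=\ker A^\top$. A *datum* is a pair $(B_K,G_K)$, where $B_K$ is a positive definite operator on $K$ and $G_K$ is a linear map from $N$ to the symmetric operators on $K$.

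The data form an open subset of a vector space. A problem and a multiplier satisfying SOSC determine a datum. Every datum arises in this way, for example with $F(x)=Bx$ and $\bar\mu=0$. The datum determines $Z$, the map $\Pi_Nq$ on $K$, and whether (4) holds.

With $2^v$ the largest power of two dividing $p$, define

$$\sigma(p)=\begin{cases}2v,&\text{if }4\text{ divides }v,\\2v-1,&\text{otherwise.}\end{cases}$$

Thus $\sigma(p)=0$ for odd $p$, and $\sigma(p)=1,3,5,8,9$ for $p=2,4,8,16,32$.

**Theorem 5** *Let $l=m$ and $1\le r\le p$.*

*(a) If $r\le\sigma(p)$, there is a nonempty open set of data with the following property. Every problem with such a datum is 2-regular and has no critical multiplier. It has a ball $U$ centered at $0$ such that, for every $\delta>0$ and all sufficiently small $u\in\Gamma_\delta$, subproblem (2) has no solution in $U$.*

*(b) If $r>\sigma(p)$, no such open set exists. In fact, each datum in an open dense set belongs to some 2-regular problem for which the method converges with order 3/2 and $\Gamma_\delta=\mathbb R^n\setminus\{0\}$ for some $\delta>0$.*

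In case (a), if $g$ is of class $C^3$ and $\omega\not\equiv0$, the starting points that admit even one step in $U$ have density zero at the solution. In case (b), Lemma 2 shows that the order is exactly 3/2 from every nearby $x^0\ne0$.

*Proof* We first show that data with $Z=\{0\}$ exist if and only if $r\le\sigma(p)$.

The condition $Z=\{0\}$ says that $\alpha B_K+G_K(\nu)$ is nonsingular for all $(\alpha,\nu)\ne0$. By Theorem 1, this implies $r+1\le\rho(p)$, so $p$ is even. It also implies $r\le\rho(p/2)+1$. The resulting upper bounds on $r$ are:

| $v \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\rho(p)-1$ | $2v$ | $2v-1$ | $2v-1$ | $2v+1$ |
| $\rho(p/2)+1$ | $2v+1$ | $2v$ | $2v-1$ | $2v-1$ |

Their minimum is $\sigma(p)$.

Conversely, suppose first that $r\le2v-1$. Identify $K$ with $\mathbb C^{p/2}$. By Theorem 1, we can choose $G_K(\nu)$ Hermitian and nonsingular for all $\nu\ne0$. These operators are symmetric over $\mathbb R$. Let $B_K$ be multiplication by $1+i$, which is positive definite. For $\alpha\ne0$, all eigenvalues of the complex matrix $\alpha B_K+G_K(\nu)$ have imaginary part $\alpha$. Hence $Z=\{0\}$.

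The remaining case is $r=2v$, with $v$ a positive multiple of four. Then $r=\rho(p/2)$. Take $W$ from Theorem 1 in size $p/2$, and set

$$B_K=\begin{pmatrix}I+J&0\\0&I\end{pmatrix},\qquad G_K(\nu)=\begin{pmatrix}0&W(\nu)^\top\\W(\nu)&0\end{pmatrix}.$$

Let $(\alpha,\nu)\ne0$, and let $(x,y)$ lie in the kernel of $\alpha B_K+G_K(\nu)$. Eliminating $y$ gives

$$\big((\alpha^2-\|\nu\|^2)I+\alpha^2J\big)x=0.$$

So $x=0$, and then $y=0$. Again $Z=\{0\}$.

To prove (a), take the data with $Z=\{0\}$. They form an open set, by compactness of the unit sphere in $\mathbb R\times N$. For these data (4) holds and no multiplier is critical. Let $U$ be the ball of Lemma 1. If solutions in $U$ existed along $\Gamma_\delta\ni u^j\to0$, they would tend to $0$, and Lemma 2 would produce a unit vector in $Z$.

To prove (b), we show that two properties of the datum are open and dense.

The first is 2-regularity. It says that $\Pi_Nq:K\to N$ is a submersion at each of its nonzero zeros, which is an open condition by compactness. For density, use Sard's theorem to choose a small regular value $z$ of $\Pi_Nq$ on the unit sphere of $K$, and replace $G_K(\nu)$ by $G_K(\nu)-2\langle\nu,z\rangle I$.

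The second property is that the map

$$H(d,\nu)=\big((B_K+G_K(\nu))d,\ \Pi_Nq(d)\big),\qquad(d,\nu)\in K\times N,$$

takes a value $(0,b)$ at some point $(\hat d,\hat\nu)$ where $\hat d\ne0$ and $H'$ is nonsingular. This property is open by the implicit function theorem.

For density, start from any datum. Since $r>\sigma(p)$, there are a unit vector $\hat d$ and $(\alpha,\nu)\ne0$ with $(\alpha B_K+G_K(\nu))\hat d=0$. If $\alpha=0$, perturb the linear map $G_K$ so that $G_K(\nu)$ changes by a symmetric operator $\Delta=O(\varepsilon)$ with $\Delta\hat d=-\varepsilon B_K\hat d$. The relation then holds with $\alpha=\varepsilon$. After division by $\alpha$, we may assume

$$(B_K+G_K(\hat\nu))\hat d=0.\tag{17}$$

Fix $(\hat d,\hat\nu)$. The pairs $(B_K,G_K)$ satisfying (17), with no definiteness required, form a vector space $V$. On $V$, the determinant of

$$H'(\hat d,\hat\nu)=\begin{pmatrix}B_K+G_K(\hat\nu)&Y\\Y^\top&0\end{pmatrix},\qquad Y\nu=G_K(\nu)\hat d,$$

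is a polynomial. To see that it is not identically zero, take orthonormal bases with $\hat d$ as the first basis vector of $K$. Choose $G_K$ so that $Y$ consists of the first $r$ columns of $I_p$, and put $B_K=\operatorname{diag}(0,I_{p-1})-G_K(\hat\nu)$. Then (17) holds. The displayed matrix is nonsingular, because $Y$ is injective and the upper left block is positive definite on $\ker Y^\top$. An arbitrarily small perturbation within $V$ therefore yields the second property.

Now take a datum with both properties. By (17), $2\langle\hat\nu,b\rangle=-\langle B_K\hat d,\hat d\rangle<0$, so $b\ne0$. Realize the datum by

$$F(x)=Bx,\qquad g(x)=Ax+q(x)-\|x\|^3b.$$

Here $g''$ is Lipschitz continuous and $g^u(0)=-\|u\|^3b$. Hence $\Gamma_\delta=\mathbb R^n\setminus\{0\}$ for $\delta\le\|b\|$.

For $u\ne0$, put $t=\|u\|^{3/2}$ and seek a KKT pair of (2) in the form

$$x=td+t^2w,\qquad\mu=\nu+t\xi,\qquad(d,w,\nu,\xi)\in K\times K^\perp\times N\times\operatorname{Im}A.$$

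Divide the stationarity equation by $t$ and the constraint by $t^2$. By (6) and (7), as $u\to0$ the resulting equations converge, uniformly on bounded sets, to

$$(B+G(\nu))d+A^\top\xi=0,\qquad Aw+q(d)-b=0.$$

Their components in $K$ and $N$ say that $H(d,\nu)=(0,b)$. The other components determine $\xi$ and $w$ through linear isomorphisms. The limit system thus has a zero with nonsingular Jacobian, and by degree theory the perturbed system has a nearby zero for all small $u$. So (2) has a solution $x=O(t)$. For $u=0$, the origin is a solution. Lemma 1 completes the proof. □

For optimization, $Z=\{0\}$ is impossible when $p,r\ge1$. Indeed, $B_K$ is then symmetric positive definite, so $B_K^{-1}G_K(\nu)$ has a real eigenvector.

The obstruction in (a) is also not a matter of infeasibility when $r\ge2$. If $Z=\{0\}$, then $\Pi_Nq$ is a submersion on $K\setminus\{0\}$, and its image is an open cone. This cone either contains $0$ or is closed in the connected set $N\setminus\{0\}$. In both cases it contains $N\setminus\{0\}$. Applying the scaling $x=td+t^2w$ along subsequences on which $g^u(0)/t^2$ converges then shows that $D^u$ has points of norm $O(\|u\|^{3/2})$ for all small $u\in\Gamma_\delta$.

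## 5 Concluding remarks

Under second-order sufficiency, iteration (2) can remain superlinearly convergent when MFCQ fails, and the order 3/2 cannot be improved in general. In this range the optimization and variational cases separate. In the corank-one setting (14), optimization needs one direction of negative constraint curvature, while general variational problems need an odd index. For equality constraints with $1\le r\le p$, the unsolvability described in Theorem 5 occurs on an open set of data exactly when $r\le\sigma(p)$.

These obstructions concern the unmodified subproblem (2), and not stabilized methods such as [9]. We have not characterized convergence for each individual datum of higher corank, nor for corank one when some active inequality is absent from the linear relation.
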